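\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Eq}{{\rm Eq}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\textbf{On C.R.~Rao's theorem for non-Abelian groups}}

\bigskip

\begin{quote}\small
Consider two linear forms of three independent random variables with nonvanishing characteristic functions and values in a second countable locally compact group $X$. For Abelian $X$, G.M.~Feldman found conditions on the coefficients under which the joint distribution of the forms determines the three distributions up to shifts. We extend this theorem, with necessary and sufficient conditions on the coefficients, to nilpotent Lie groups and to discrete groups. Nonvanishing is understood in the operator sense. For one of the two types of forms, on infinite non-nilpotent discrete groups with torsion, we also assume that the middle distribution is invertible in $\ell^1(X)$. For I.~Kotlarski's forms we prove the same conclusion on a class that includes all solvable, compact and discrete groups. For general coefficients we show that it is false on a solvable Lie group $\mathbb{T}^2\rtimes\mathbb{Z}$.
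\end{quote}

\bigskip

\centerline{\bf 1. Introduction}

\bigskip

I.~Kotlarski \cite{K} showed that the distributions of three independent real random variables with nonvanishing characteristic functions can be recovered, up to shifts, from the distribution of $(\xi_1-\xi_3,\xi_2-\xi_3)$. C.R.~Rao \cite{R} replaced the differences by two general linear forms, and B.L.S.~Prakasa Rao \cite{PR} carried Kotlarski's result over to locally compact Abelian groups. G.M.~Feldman \cite{F} united these results as follows.

\medskip

{\bf Theorem A}. {\it Suppose that $b_1,b_2,b_3$ are continuous endomorphisms of a second countable locally compact Abelian group, and that $\xi_1,\xi_2,\xi_3$ are independent random elements of this group whose characteristic functions have no zeros. Put $L_2=b_1\xi_1+b_2\xi_2+b_3\xi_3$. The law of $(L_1,L_2)$ determines the laws of the $\xi_j$ up to shifts in each of two cases:

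$(I)$ $L_1=\xi_1+\xi_2+\xi_3$, and $b_i-b_j$ is injective for all $i\ne j$;

$(II)$ $L_1=\xi_1+\xi_2$, and $b_1-b_2$ and $b_3$ are injective.}

\medskip

Related results for four variables on some Abelian groups appear in \cite{F2}. The closest non-Abelian results known to us involve no endomorphisms. A.L.~Rukhin \cite{Ru} studied characterization by the distribution of a maximal invariant for compact groups and for motions of the plane. R.~Kakarala \cite{Ka} proved that a function on a compact group with nonsingular Fourier coefficients is determined up to a shift by its triple correlation, and he reports there a locally compact version from his thesis. This corresponds to Kotlarski's forms of three identically distributed variables.

We study how far Theorem A depends on commutativity. Theorem \ref{th1} contains Theorem A and extends both of its cases to nilpotent Lie groups and to discrete groups. An extra invertibility assumption is made in case $(I)$ on infinite non-nilpotent discrete groups with torsion. Theorem \ref{th2} treats Kotlarski's forms on a wider class, which includes all solvable groups. Theorem \ref{th3} shows that for general coefficients the word ``nilpotent'' cannot be replaced by ``solvable''.

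All groups below are locally compact and second countable. We write $e$ for the identity and $E_x$ for the unit mass at $x$. For endomorphisms $b,b'$ put
$$\Eq(b,b')=\{x: b(x)=b'(x)\}.$$
For a finite measure $\mu$ and a continuous unitary representation $\pi$ put $\hat\mu(\pi)=\int\pi(x)\,d\mu(x)$. We say that a distribution $\mu$ has a {\it nonvanishing characteristic function} if $\hat\mu(\pi)$ is injective and has dense range for every $\pi$.

On an Abelian group this is the usual notion, by the spectral theorem. On a compact group it means that all Fourier matrices of $\mu$ are invertible. It holds, for example, for compound Poisson distributions and for members of symmetric continuous convolution semigroups starting at $E_e$. The property is preserved by shifts and by continuous homomorphisms. Such a distribution can be {\it cancelled}: if $\sigma$ is a finite complex measure and $\mu*\sigma=0$ or $\sigma*\mu=0$, then $\sigma=0$, because the regular representation is faithful on measures.

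\bigskip

\centerline{\bf 2. The main theorem and its proof}

\bigskip

Let $\xi_1,\xi_2,\xi_3$ be independent, with distributions $\mu_j$. We say that the distribution of $(L_1,L_2)$ {\it determines the $\mu_j$ up to shifts} if the following holds. Whenever distributions $\nu_j$ with nonvanishing characteristic functions give the same distribution of $(L_1,L_2)$, there are $x_1,x_2,x_3\in X$ with
$$\nu_1=\mu_1*E_{x_1},\qquad \nu_2=E_{x_1^{-1}}*\mu_2*E_{x_2},\qquad \nu_3=E_{x_3}*\mu_3.$$

\begin{theorem}\label{th1}
Let $X$ be a locally compact Abelian group, a nilpotent Lie group (not necessarily connected), or a discrete group. Let $\xi_1,\xi_2,\xi_3$ be independent $X$-valued random variables whose distributions $\mu_j$ have nonvanishing characteristic functions. Let $b_j$ be continuous endomorphisms of $X$, and put $L_2=b_1(\xi_1)b_2(\xi_2)b_3(\xi_3)$. Suppose that one of the following holds.

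$(I)$ $L_1=\xi_1\xi_2\xi_3$, $\Eq(b_1,b_2)=\Eq(b_2,b_3)=\{e\}$, and
\begin{equation}\label{conj}
b_1(mgm^{-1})\ne b_2(m)b_3(g)b_2(m)^{-1}\quad\mbox{for all } m,g\in X,\ g\ne e.
\end{equation}

$(II)$ $L_1=\xi_1\xi_2$ and $\Eq(b_1,b_2)={\rm Ker}\,b_3=\{e\}$.

\noindent In case $(I)$, if $X$ is an infinite non-nilpotent discrete group with torsion, suppose also that $\mu_2$ is invertible in $\ell^1(X)$. Then the distribution of $(L_1,L_2)$ determines the $\mu_j$ up to shifts.

Conversely, on any group, if one of the conditions on the $b_j$ in $(I)$ or $(II)$ fails, then the conclusion fails for the corresponding forms and some distributions that are invertible under convolution.
\end{theorem}

For Abelian $X$ condition (\ref{conj}) says that $b_1-b_3$ is injective, so we obtain Theorem A.

We first restate the problem. In case $(II)$ we may assume that $b_3$ is the identity, replacing $\xi_3$ by $b_3(\xi_3)$. Indeed, if $b_3(\nu_3)=E_z*b_3(\mu_3)$, then $z\in b_3(X)$, since both images are carried by this $\sigma$-compact subgroup. As $b_3$ is injective, $\nu_3$ is then a left shift of $\mu_3$. We make this assumption from now on.

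Put $\Gamma=X\times X$ and $H_j=\{(x,b_j(x)):x\in X\}$, except that $H_3=\{e\}\times X$ in case $(II)$. Identify $X$ with the closed subgroup $H_j$, and regard $\mu_j,\nu_j$ as distributions on $\Gamma$ carried by $H_j$. The conditions on the $b_j$ become
\begin{equation}\label{R}
H_1\cap H_2=H_2\cap H_3=H_1\cap hH_3h^{-1}=\{e\},\qquad h\in H_2,
\end{equation}
and equality of the two distributions of $(L_1,L_2)$ becomes
\begin{equation}\label{main}
\mu_1*\mu_2*\mu_3=\nu_1*\nu_2*\nu_3.
\end{equation}
It is enough to prove that
\begin{equation}\label{goal}
\nu_1=\mu_1*E_x,\qquad \nu_3=E_z*\mu_3\qquad\mbox{for some } x\in H_1,\ z\in H_3.
\end{equation}
Cancellation then gives $\mu_2=E_x*\nu_2*E_z$, and we project to the first coordinate. In the next two lemmas all six distributions have nonvanishing characteristic functions.

\begin{lemma}\label{l1}
Let $X$ be discrete, and let $(\ref{R})$ and $(\ref{main})$ hold. In case $(I)$ assume that $X$ is torsion-free or that $\mu_2$ is invertible in $\ell^1(X)$. Then $(\ref{goal})$ holds.
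\end{lemma}

{\bf Proof}. A distribution $\mu$ with nonvanishing characteristic function is invertible in $C^*(X)$. Otherwise some state vanishes on $\mu^**\mu$ or on $\mu*\mu^*$, and in the associated representation $\hat\mu(\pi)$ or its adjoint has a kernel. Hence the elements
$$a=\nu_1^{-1}*\mu_1,\qquad c=\nu_3*\mu_3^{-1}$$
are defined and invertible in the reduced $C^*$-algebras of $H_1$ and $H_3$. In particular $a\in\ell^2(H_1)$ and $c\in\ell^2(H_3)$. By (\ref{main}), $a*\mu_2=\nu_2*c$. By (\ref{R}), each of these two convolutions has at most one nonzero term at any point of $\Gamma$. Therefore, with moduli and powers taken pointwise,
\begin{equation}\label{pow}
|a|^t*\mu_2^t=\nu_2^t*|c|^t,\qquad t=1,2.
\end{equation}
Interchanging the $\mu_j$ and the $\nu_j$ replaces $a,c$ by their convolution inverses $a^{-1},c^{-1}$.

Take $t=2$ and normalize the four factors to probability distributions. This gives $\alpha*\mu'=\nu'*\gamma$. The group $H_2$ embeds in both $\Gamma/H_3$ and $H_1\backslash\Gamma$. Denote images in $\Gamma/H_3$ by the subscript $\flat$. Then
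$$\nu'_\flat=\sum_{x\in H_1}\alpha(x)\,x\mu'_\flat,$$
so $\|\nu'\|_2\le\|\mu'\|_2$. Passing to $H_1\backslash\Gamma$ gives the opposite inequality. By strict convexity of the Hilbert norm, $x\mu'_\flat=\nu'_\flat$ for every $x$ in the support of $a$. Thus this support lies in one coset of the group
$$K=\{k\in H_1:k\mu'_\flat=\mu'_\flat\}.$$
By (\ref{R}), $K$ acts freely on the atoms of the probability measure $\mu'_\flat$. Hence $K$ is finite, and it is trivial if $X$ is torsion-free. In case $(II)$ we have $\Gamma/H_3=X$, and $k\in K$ implies $E_k*\mu_2=\mu_2$ on $X$. By cancellation $K$ is again trivial. In these cases $a$ is supported at one point.

We prove the same when $\mu_2$ is invertible in $\ell^1$. We know that $a$, and by symmetry $a^{-1}$, are finitely supported. By (\ref{pow}) with $t=1$, both $c$ and $c^{-1}$ are summable, and
$$p*\mu_2=\mu_2*q,\qquad\mbox{where}\quad p=|a^{-1}|*|a|,\quad q=|c^{-1}|*|c|.$$
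Put $S=\bigcup_{h\in H_2}hH_3h^{-1}$ and $T(f)=\sum_{g\in S}f(g)$. Then $T(u*f)=T(f*u)$ for $u\in\ell^1(H_2)$ and $f\in\ell^1(\Gamma)$. Consequently
$$T(p)=T(\mu_2*q*\mu_2^{-1})=T(q)=\|q\|_1=\|p\|_1.$$
Since $p\ge0$, it is carried by $S\cap H_1=\{e\}$. Hence $a$ is supported at one point.

Comparing masses in $\mu_1=\nu_1*a$, we see in all cases that $a$ is a unit mass. Then $\|c\|_1=1$ by (\ref{pow}), and $\sum_gc(g)=1$ because $a*\mu_2=\nu_2*c$. So $c$ is a probability distribution, and by symmetry so is $c^{-1}$. Since $c*c^{-1}=E_e$, the element $c$ is a unit mass. $\Box$

\begin{lemma}\label{l2}
Let $N$ be a closed central subgroup of $X$ with $b_j(N)\subset N$. Assume that $(\ref{R})$ holds for $X$ and for $X/N$ with the induced endomorphisms. If $(\ref{main})$ holds, and $(\ref{goal})$ holds for the images of the distributions in $X/N$, then $(\ref{goal})$ holds.
\end{lemma}

{\bf Proof}. Put $V=N\times N$ and $N_j=H_j\cap V$, and let a bar denote the image in $\bar\Gamma=\Gamma/V$. After a right shift of $\nu_1$ and a left shift of $\nu_3$ we have $\bar\nu_1=\bar\mu_1$, $\bar\nu_3=\bar\mu_3$ and
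\begin{equation}\label{om}
\mu_1*\mu_2*\mu_3=\nu_1*\omega*\nu_3,\qquad \omega=E_x*\nu_2*E_z,
\end{equation}
for some $x\in H_1$, $z\in H_3$. By cancellation $\bar\omega=\bar\mu_2$.

The subgroups $\bar H_j$ meet pairwise only in the identity. So there is a Borel section $s:\bar\Gamma\to\Gamma$ with $s(\bar H_j)\subset H_j$ for all $j$. Write $g=n(g)s(\bar g)$, where $n(g)\in V$. Let $Y$ be the character group of $V$, written additively, and let $y_j$ be the restriction of $y\in Y$ to $N_j$. For a finite complex measure $\sigma$ on $\Gamma$ define measures on $\bar\Gamma$ by
$$\sigma^y(B)=\int_{\{\bar g\in B\}}y(n(g))\,d\sigma(g),\qquad y\in Y.$$
They determine $\sigma$. If $\sigma$ is carried by $H_j$, then $\sigma^y$ depends only on $y_j$, and it does so continuously in norm. We need two further facts.

$(i)$ For $i\ne j$ the set $\{y_j:y\in Y,\ y_i=0\}$ is dense in the character group of $N_j$. This holds because $N_j\to V/N_i$ is injective \cite[(24.41)]{HR}.

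$(ii)$ Let $\pi_y$ be the representation of $\Gamma$ induced by $y$. Then $\hat\sigma(\pi_y)=0$ if and only if $\sigma^y=0$. Indeed, $\pi_y$ acts by right translations on the $L^2$-completion of the space of continuous functions $F$ that satisfy $F(vg)=y(v)F(g)$ for $v\in V$ and have compact support modulo $V$. Since $V$ is central,
$$(\hat\sigma(\pi_y)F)(g)=\int_{\bar\Gamma}F(gs(h))\,d\sigma^y(h).$$
This gives one implication. Evaluating these continuous functions at $e$ gives the other. In particular, none of $\mu_j^y$, $\nu_j^y$, $\omega^y$ is zero.

The distributions $\mu_1$ and $\nu_1$ have the same image in the group $\Gamma/N_1$. Cancel this image in (\ref{om}). We get $(\mu_2*\mu_3)^y=(\omega*\nu_3)^y$ whenever $y_1=0$. In general $(\sigma*\sigma')^y$ is the image under multiplication of the measure
$$y\big(s(g)s(h)s(gh)^{-1}\big)\,d\sigma^y(g)\,d\sigma'^{\,y}(h).$$
Multiplication is injective on $\bar H_2\times\bar H_3$. Hence $\mu_2^y\otimes\mu_3^y=\omega^y\otimes\nu_3^y$, and $\nu_3^y$ is a multiple of $\mu_3^y$ when $y_1=0$. By $(i)$ and continuity this is true for all $y$. The same argument in $\Gamma/N_3$ applies to $\nu_1$. Thus
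$$\nu_j^y=f_j(y_j)\mu_j^y,\qquad j=1,3,\quad y\in Y.$$
The functions $f_j$ are continuous and have no zeros, $f_j(0)=1$, and $f_j(-y_j)$ is the complex conjugate of $f_j(y_j)$.

Put $f(y)=f_1(y_1)f_3(y_3)$. By $(ii)$, $\hat\nu_j(\pi_y)=f_j(y_j)\hat\mu_j(\pi_y)$ for $j=1,3$. Apply $\pi_y$ to (\ref{om}). Cancel $\hat\mu_1(\pi_y)$, which is injective, and $\hat\mu_3(\pi_y)$, which has dense range. Using $(ii)$ again we obtain
\begin{equation}\label{mid}
\mu_2^y=f(y)\omega^y,\qquad y\in Y.
\end{equation}

Let $y'\in Y$ satisfy $y'_2=0$. Two points of $xH_2z$ with the same image in $\bar\Gamma$ differ by an element of $N_2$. Hence $y'(n(g))=k(\bar g)$ on $xH_2z$ for some Borel function $k$. It follows that $\omega^{y+y'}=k\omega^y$, whereas $\mu_2^{y+y'}=\mu_2^y$. Equation (\ref{mid}) at $y'$ gives $k=1/f(y')$ almost everywhere with respect to $\bar\omega$. The same equation at $y$ and $y+y'$ then gives
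$$f(y+y')=f(y)f(y'),\qquad y\in Y.$$
If $y_3=0$, this reads $f_1(y_1+y_1')=f_1(y_1)f_1(y_1')$. By $(i)$ and continuity $f_1$ is multiplicative, and by its symmetry it is a character. Likewise $f_3$ is a character. By Pontryagin duality $\nu_1$ and $\nu_3$ are shifts of $\mu_1$ and $\mu_3$ by central elements of $N_1$ and $N_3$. $\Box$

\medskip

{\bf Proof of Theorem \ref{th1}}. If $X$ is Abelian, apply Lemma \ref{l2} with $N=X$.

If $X$ is discrete, apply Lemma \ref{l1}. When $X$ is finite or nilpotent, $\mu_2$ is automatically invertible in $\ell^1(X)$. Indeed, the algebra $\ell^1(X)$ is then symmetric (for nilpotent groups this is A.~Hulanicki's theorem \cite{H}), so an element of it that is invertible in $C^*(X)$ is invertible in $\ell^1(X)$.

Let $X$ be a nilpotent Lie group. We use induction on $\dim X$; dimension zero has just been treated. Let $C_0\ne\{e\}$ be the identity component, and let $C_{k+1}$ be the closure of $[X,C_k]$. The last nontrivial term $N$ of this series is closed, connected and central, and every continuous endomorphism of $X$ maps it into itself.

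An injective continuous endomorphism of a connected Lie group is surjective. Apply this to the endomorphisms $n\mapsto b_i(n)b_j(n)^{-1}$ of $N$. In the notation of Lemma \ref{l2} we obtain $V=N_iN_j$ for $i\ne j$; in case $(II)$ this is immediate if $i$ or $j$ equals $3$. It follows that (\ref{R}) passes to $X/N$. For instance, suppose that $h_1=v\,hh_3h^{-1}$ with $h_i\in H_i$, $h\in H_2$, $v\in V$. Write $v=n_1n_3$ with $n_i\in N_i$. Then $n_1^{-1}h_1=h(n_3h_3)h^{-1}$, so $h_1=n_1\in V$. The other two intersections are treated in the same way. The induction hypothesis and Lemma \ref{l2} now give (\ref{goal}).

For the converse let $g\ne e$ and $P=(2E_e+E_g)/3$. This distribution is invertible and is not a unit mass. In each row below the two triples give the same distribution of $(L_1,L_2)$:
$$
\begin{array}{lll}
g\in\Eq(b_1,b_2): & (P,E_e,E_e), & (E_e,P,E_e);\\
(I),\ g\in\Eq(b_2,b_3): & (E_e,P,E_e), & (E_e,E_e,P);\\
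(I),\ \mbox{equality in (\ref{conj})}: & (E_e,E_m,P), & (E_m*P*E_{m^{-1}},E_m,E_e);\\
(II),\ g\in{\rm Ker}\,b_3: & (E_e,E_e,P), & (E_e,E_e,E_e).
\end{array}
$$
This completes the proof. $\Box$

\begin{remark}\label{re1}
{\rm If $X$ is finite or is a connected nilpotent Lie group, then (\ref{conj}) is equivalent to $\Eq(b_1,b_3)=\{e\}$. Indeed, the latter condition gives $\Gamma=H_1H_3$, by counting or by the induction above, and then $H_1$ meets every conjugate of $H_3$ trivially.

In general (\ref{conj}) is stronger. On the free group with generators $x_1,x_2,\dots$ put $b_1(x_i)=x_{2i}$, $b_2(x_i)=x_{2i+1}$ and $b_3(g)=w^{-1}b_1(g)w$, where $w=x_2^{-1}x_3$. Then $\Eq(b_i,b_j)=\{e\}$ for all $i\ne j$, but (\ref{conj}) fails for $m=x_1$.}
\end{remark}

\begin{remark}\label{re2}
{\rm The conditions in $(I)$ hold for any three distinct dilations of the Heisenberg group, or of any Carnot group. They also hold on $X=G\times G$, for an arbitrary group $G$, with $b_1(x,y)=(e,x)$, $b_2(x,y)=(x,y)$, $b_3(x,y)=(y,e)$. The conditions in $(II)$ hold on every group for the forms $(\xi_1\xi_2,\xi_2\xi_3)$ and $(\xi_1\xi_2,\xi_1\xi_3)$.}
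\end{remark}

\bigskip

\centerline{\bf 3. I.~Kotlarski's theorem for iterated extensions of SIN groups}

\bigskip

A group is called a SIN group if its identity has a base of conjugation invariant neighbourhoods. Abelian, compact and discrete groups are SIN groups. The next theorem therefore applies to all solvable groups, and to their extensions with compact or discrete quotient.

\begin{theorem}\label{th2}
Suppose that $X$ has a finite series of closed normal subgroups whose factors are SIN groups. Let $\xi_1,\xi_2,\xi_3$ and $\eta_1,\eta_2,\eta_3$ be two triples of independent $X$-valued random variables whose distributions $\mu_j$ and $\nu_j$ have nonvanishing characteristic functions. If $(\xi_1\xi_3^{-1},\xi_2\xi_3^{-1})$ and $(\eta_1\eta_3^{-1},\eta_2\eta_3^{-1})$ have the same distribution, then there is $x\in X$ with $\nu_j=\mu_j*E_x$ for $j=1,2,3$.
\end{theorem}

Let $\lambda$ be the left regular representation of $X$ on $\mathcal H=L^2(X)$. Let $\Delta$ be the normal homomorphism of the von Neumann algebra $\lambda(X)''$ with $\Delta\lambda(x)=\lambda(x)\otimes\lambda(x)$. We use two known results.

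\begin{lemma}\label{l3}
$(a)$ {\rm\cite[\S13.10]{D}} The regular representation of a SIN group generates a finite von Neumann algebra.

$(b)$ {\rm\cite{E}} If $W\in\lambda(X)''$ is nonzero and $\Delta W=W\otimes W$, then $W=\lambda(x)$ for some $x\in X$.
\end{lemma}

{\bf Proof of Theorem \ref{th2}}. We use induction on the length of the series. Let $N$ be its first nontrivial term, and let a bar denote the image in $X/N$. After a common right shift of the $\eta_j$ we may assume that $\bar\mu_j=\bar\nu_j$ for all $j$.

Let $\{i,j,k\}=\{1,2,3\}$. The pair $(\bar\xi_k\bar\xi_i^{-1},\xi_i\xi_j^{-1})$ is a function of the two given forms, so it has the same distribution as its analogue for $\eta$. Cancel $\bar\mu_k\times E_e$ on the group $(X/N)\times X$. We find that $(\bar\xi_i,\xi_i\xi_j^{-1})$ and $(\bar\eta_i,\eta_i\eta_j^{-1})$ have the same distribution.

Choose a Borel section $s:X/N\to X$. Write $\xi_j=s(\bar\xi_j)n_j$ and $\eta_j=s(\bar\eta_j)n'_j$. For Borel sets $B\subset X/N$ put
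$$A_j(B)={\bf E}[\lambda(n_j);\,\bar\xi_j\in B],\qquad A'_j(B)={\bf E}[\lambda(n'_j);\,\bar\eta_j\in B].$$
These operators lie in $M=\lambda(N)''$. The algebra $M$ is finite by Lemma \ref{l3}$(a)$, because $\lambda|_N$ is a multiple of the regular representation of $N$. The pair $(\bar\xi_i,\xi_i\xi_j^{-1})$ determines $\bar\xi_j$ and $n_in_j^{-1}$. Hence
\begin{equation}\label{orth}
A_i(B)A_j(C)^*=A'_i(B)A'_j(C)^*,\qquad i\ne j.
\end{equation}
We also have, for $f,f'\in\mathcal H$,
\begin{equation}\label{imp}
A_j(B)f=A'_j(B)f'\ \mbox{ for all }B\quad\Longrightarrow\quad\hat\mu_j(\lambda)f=\hat\nu_j(\lambda)f'.
\end{equation}
Indeed, the conditional expectations of $\lambda(n_j)f$ given $\bar\xi_j=g$ and of $\lambda(n'_j)f'$ given $\bar\eta_j=g$ agree almost everywhere. Apply $\lambda(s(g))$ to them and integrate. Taking $f'=0$ or $f=0$ in (\ref{imp}), we see that neither family $A_j(\cdot)$, $A'_j(\cdot)$ has a nonzero common kernel.

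Let $K_j\subset\mathcal H\oplus\mathcal H$ be the closed span of all vectors $(A_j(B)^*f,A'_j(B)^*f)$. Its projection on each summand is dense. It is invariant under the diagonal action of the commutant of $M$. So the orthogonal projection $P_j$ onto $K_j$ belongs to the finite algebra $M_2(M)$ of $2\times2$ matrices over $M$.

Let ${\rm tr}$ be the normalized centre-valued trace on $M_2(M)$, and put $Q={\rm diag}(1,0)$, $J={\rm diag}(1,-1)$. The range projection of $QP_j$ is $Q$, so ${\rm tr}\,P_j\ge{\rm tr}\,Q=1/2$. By (\ref{orth}) the projections $JP_iJ$ and $P_j$ are orthogonal for $i\ne j$. Hence $JP_iJ+P_j=1$. Since there are three indices, $P_1=P_2=P_3$.

The common subspace $K=K_j$ is orthogonal to $JK$. This means that $\|f\|=\|f'\|$ for $(f,f')\in K$. So $K$ is the graph of a unitary operator $W^*\in M$, and $A'_j(B)=A_j(B)W$. By (\ref{imp}), $\hat\nu_j(\lambda)=\hat\mu_j(\lambda)W$ for all $j$.

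Finally apply the representation $(g,h)\mapsto\lambda(g)\otimes\lambda(h)$ to the common distribution of the forms. We get
$$\big(\hat\mu_1(\lambda)\otimes\hat\mu_2(\lambda)\big)\,\big[1-(W\otimes W)(\Delta W)^*\big]\,\hat\mu_3(\lambda\otimes\lambda)^*=0.$$
The first factor is injective and the last has dense range. Thus $\Delta W=W\otimes W$, and Lemma \ref{l3}$(b)$ gives $W=\lambda(x)$. $\Box$

\bigskip

\centerline{\bf 4. Failure of C.R.~Rao's theorem on a solvable Lie group}

\bigskip

\begin{theorem}\label{th3}
There are a semidirect product $X=\mathbb{T}^2\rtimes\mathbb{Z}$, a continuous endomorphism $b$ of $X$ whose only fixed point is $e$, and distributions $\mu_j,\nu_j$, $j=1,2,3$, with nonvanishing characteristic functions, with the following property. The two triples give the same joint distribution of
$$L_1=\xi_1\xi_2,\qquad L_2=\xi_1b(\xi_2)\xi_3,$$
but $\nu_1\ne E_x*\mu_1*E_{x'}$ for all $x,x'\in X$.
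\end{theorem}

These forms satisfy condition $(II)$ of Theorem \ref{th1}.

\medskip

{\bf Proof}. We start from a solution with finitely many nonzero Fourier coefficients, and add small coefficients one at a time to achieve nonvanishing. Each addition spoils finitely many equations. We repair them by means of coefficients located on distant components of $X$.

\smallskip

{\it 1. The group}. Let $\Lambda=\mathbb{Z}[\sqrt2]\subset\mathbb{R}$, and let $\bar p$ now denote the algebraic conjugate of $p\in\Lambda$. Put $\tau=3+2\sqrt2$ and $\kappa=2+\sqrt2$, so that $\tau\bar\tau=1$ and $\kappa\bar\kappa=2$. The map $D(p)=\kappa\bar p-p$ is an additive automorphism of $\Lambda$, with $D^{-1}(p)=\kappa\bar p+p$.

Let $N\cong\mathbb{T}^2$ be the dual of the discrete group $\Lambda$, with pairing $\langle n,p\rangle$. Define $\alpha,\beta:N\to N$ by
$$\langle\alpha n,p\rangle=\langle n,\tau p\rangle,\qquad\langle\beta n,p\rangle=\langle n,\kappa\bar p\rangle.$$
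Let $X=N\times\mathbb{Z}$ with the product $(n,k)(n',k')=(n+\alpha^kn',k+k')$, and put $b(n,k)=(\beta n,-k)$. Since $\beta\alpha=\alpha^{-1}\beta$, this is an endomorphism. Since $D$ is surjective, its only fixed point is $e$.

For a finite measure $\sigma$ on $X$ put
$$\sigma[p,k]=\int_{N\times\{k\}}\langle n,p\rangle\,d\sigma.$$
We call $(p,k)$ a {\it cell}, with {\it level} $k$, {\it left frequency} $p$ and {\it right frequency} $\tau^kp$. Convolution is given by
\begin{equation}\label{cv}
(\sigma*\sigma')[p,k]=\sum_r\sigma[p,r]\,\sigma'[\tau^rp,k-r].
\end{equation}
Let $W_{p,k}$ be the measure whose only nonzero coefficient is $1$, at the cell $(p,k)$. It has norm $1$.

If $\xi_1=(n_1,r)$, $\xi_2=(n_2,s)$, $\xi_3=(n_3,t)$, then
$$L_1=(n_1+\alpha^rn_2,\,r+s),\qquad L_2=(n_1+\alpha^r\beta n_2+\alpha^{r-s}n_3,\,r-s+t).$$
Consider the coefficient of the distribution of $(L_1,L_2)$ at a pair of cells $(p,i),(q,l)$. We label it by the {\it position} $(u_0,v_0,i,l)$, where $u_0=\tau^i(p+q)$ and $v_0=\tau^iq$. It equals
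\begin{equation}\label{sum}
\sum_{s\in\mathbb{Z}}\mu_1[\tau^{-i}u_0,\,i-s]\ \mu_2[z_s,\,s]\ \mu_3[v_s,\,l-i+2s],
\end{equation}
where
$$u_s=\tau^{-s}u_0,\qquad v_s=\tau^{-2s}v_0,\qquad z_s=u_s+D(\tau^sv_s)=\tau^{-s}(u_0-v_0)+\kappa\tau^s\bar v_0.$$
Note that $u_s$ is the right frequency of the first cell in the $s$th term.

\smallskip

{\it 2. Finite systems}. A {\it system} consists of six finite positive measures $\mu_j,\nu_j$, three finite sets $S_j$ of {\it occupied} cells, and two even functions $a,c:\Lambda\to\mathbb{R}\setminus\{0\}$ with $a(0)=c(0)=1$. The coefficients of $\mu_j$ and $\nu_j$ are real, even in $p$, and nonzero exactly on $S_j$. We impose two conditions.

(S1) On occupied cells,
$$\nu_1[p,r]=a(\tau^rp)\mu_1[p,r],\qquad \nu_3[v,t]=c(v)\mu_3[v,t],$$
$$\mu_2[z,s]=a(z)\nu_2[z,s],\qquad a(z)=c(\tau^{-s}D^{-1}z).$$

(S2) Each $p\ne0$ is the left frequency of at most one cell of $S_2$, and the right frequency of at most one cell of $S_2$.

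A value of $a$ or $c$ at a nonzero point is {\it free} if it does not occur in (S1). All but finitely many values are free. Free values may be changed, provided that evenness is kept.

The {\it defect} at a position is the sum (\ref{sum}) minus its analogue for the $\nu_j$. It is the same at the opposite positions $(\pm u_0,\pm v_0,i,l)$. The system is {\it exact} if all defects vanish. By (S1), a nonzero term for $\nu$ equals the term for $\mu$ multiplied by $a(u_s)c(v_s)/a(z_s)$, and this factor is $1$ if $u_0=0$ or $v_0=0$.

Thus only {\it resonant triples} contribute to defects. These consist of a cell of $S_1$ with right frequency $u\ne0$, a cell $(z,s)\in S_2$, and a cell of $S_3$ with left frequency $v\ne0$, such that
\begin{equation}\label{res}
z=u+D(\tau^sv).
\end{equation}
Each resonant triple belongs to exactly one position, for which $u_0=\tau^su$ and $v_0=\tau^{2s}v$.

We will {\it insert} cells $(p,k)$ with $p\ne0$ in $S_j$, always at a level not yet occupied in $S_j$. This means prescribing the coefficients of $\mu_j$ and $\nu_j$ at $(\pm p,k)$, and setting $\mu_j[0,k]=\nu_j[0,k]$ equal to twice the larger of their moduli. The measures remain positive.

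\smallskip

{\it 3. A distant term}. Fix a system and a position with $u_0v_0\ne0$. Insert the three cells of the $s$th term of (\ref{sum}), for a large $s$. Put
$$w_s=\tau^{-s}D^{-1}z_s=\kappa\bar u_0+\tau^{-2s}(u_0+v_0).$$
For large $s$ condition (S2) is preserved, the values $a(u_s)$, $a(z_s)$, $c(v_s)$ are free before the insertion, $z_s\ne\pm u_s$, and $w_s\ne\pm v_s$. We now find the new resonant triples.

Suppose that the middle cell is old. If $v=\pm v_s$, the right side of (\ref{res}) is unbounded as $s\to\infty$, because $|\bar v_s|\to\infty$. If $v$ is old, then $u$ lies in a fixed finite set, which excludes $u=\pm u_s$. So for large $s$ there is no new triple of this kind.

Suppose that the middle cell is new. It is $(\theta_2z_s,s)$ with $\theta_2\in\{0,\pm1\}$. Write
$$u=u^\circ+\theta_1u_s,\qquad v=v^\circ+\theta_3v_s.$$
Here either $u^\circ\ne0$ is an old frequency and $\theta_1=0$, or $u^\circ=0$ and $\theta_1=\pm1$; likewise for $v$. For each of these finitely many choices, (\ref{res}) is a linear relation between $1,\tau^s,\tau^{-s}$ with fixed coefficients. For large $s$ it holds only if these coefficients vanish. This is equivalent to
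$$u^\circ=0,\qquad v^\circ=(\theta_3-\theta_2)\kappa\bar v_0,\qquad(\theta_2-\theta_1)u_0=(\theta_3-\theta_2)v_0.$$
If $v^\circ=0$, then $\theta_1=\theta_2=\theta_3$, and we get the inserted triple or its negative. If $v^\circ\ne0$, then $\theta_3=0$, $\theta_1=-\theta_2$ and $v_0=-2u_0$.

So other new triples occur only when $v_0=-2u_0$. They belong to {\it extra positions}, whose first two coordinates are $\pm u_0$ and $\tau^{2s}v^\circ$. For large $s$ an extra position carries no old resonant triple, and the ratio of its second coordinate to its first is neither $-1$ nor $-2$.

\smallskip

{\it 4. Repair}. Take an exact system and $h\in\{1,3\}$, and distinguish one of the measures $\mu_h,\nu_h$. Insert one cell in some $S_j$, respecting (S1) and (S2), with coefficients that are fixed nonzero multiples of $\varepsilon>0$. We claim that exactness can be restored by inserting finitely many further cells, independent of $\varepsilon$, so that
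\begin{itemize}
\item all new coefficients tend to $0$ as $\varepsilon\to0$;
\item in the distinguished measure, the further coefficients at nonzero frequencies are $O(\varepsilon^2)$.
\end{itemize}

First choose the cells. List the positions that carry a resonant triple, one from each opposite pair. Apply step 3 to each in turn, and then to the extra positions so created, again one from each pair. The extra positions create no more, so the process ends. Once a position has been treated, no later insertion adds a resonant triple to it.

In this process take each $s$ so large that $v_s\ne\pm\kappa\bar u_0$ for every $u_0$ in the initial list. If the current position has $u_0+v_0\ne0$, require also that $\pm w_s$ differ from all previously chosen $v_s$. Positions with $u_0+v_0=0$ belong to the initial list, and for them $w_s=\kappa\bar u_0$. We will change $c$ only at the points $\pm v_s$, so no value $c(w_s)$ is ever changed. Put $a(z_s)=c(w_s)$. This number does not depend on $\varepsilon$.

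Now assign the coefficients, in the same order. Suppose that $\mu_h$ is distinguished; otherwise interchange $\mu$ and $\nu$ in this paragraph. Let $d$ be the current defect at the position being treated, and put $\delta=(|d|+\varepsilon)^{1/3}$. Give the two cells outside $S_h$ the $\mu$-coefficient $\delta$. By (S1) their $\nu$-coefficients are $\delta$ times nonzero constants independent of $\varepsilon$. Give the cell in $S_h$ the $\mu$-coefficient $\varepsilon^2$ and a $\nu$-coefficient $x$. The defect becomes
$$d+\delta^2(\varepsilon^2-Cx),$$
where $C\ne0$ does not depend on $\varepsilon$. Choose $x$ so that it vanishes, replacing $\varepsilon^2$ by $2\varepsilon^2$ if this would give $x=0$. Then define the free value $a(u_s)$ if $h=1$, or $c(v_s)$ if $h=3$, so that (S1) holds.

The original system was exact, and every new resonant triple contains a new cell. By induction along the list, $d\to0$ as $\varepsilon\to0$. Hence $\delta\to0$, and
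$$|Cx|\le2\varepsilon^2+|d|^{1/3}\to0.$$
This proves the claim.

\smallskip

{\it 5. Approximate inverses}. Let $\sigma$ be one of the six measures, and let $p\ne0$ and $m\ge1$. Consider the two requirements that, for some finite complex measure $\rho$,
\begin{equation}\label{req}
\|\rho*\sigma-W_{p,0}\|<1/m,\qquad\mbox{respectively}\qquad\|\sigma*\rho-W_{p,0}\|<1/m.
\end{equation}
Each can be met by an exact extension of a given exact system, arbitrarily close to it in norm.

Indeed, let $\sigma$ be $\mu_h$ or $\nu_h$ with $h\in\{1,3\}$. For the first requirement insert in $S_h$ the cell $(\tau^{-k}p,k)$, with $k$ so large that its left frequency is new. Apply step 4 with $\sigma$ distinguished. By (\ref{cv}),
$$W_{p,-k}*\sigma=C'\varepsilon W_{p,0}+O(\varepsilon^2),\qquad C'\ne0.$$
So we may take $\rho=W_{p,-k}/(C'\varepsilon)$ with $\varepsilon$ small. For the second requirement insert $(p,k)$ with a new right frequency, and use $\sigma*W_{\tau^kp,-k}$ in the same way.

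Let $\sigma$ be $\mu_2$ or $\nu_2$. By (S2) the same convolutions are exact nonzero multiples of $W_{p,0}$, as soon as $p$ is a right, respectively left, frequency in $S_2$. If it is not, insert $(\tau^{-k}p,k)$, respectively $(p,k)$, with $k$ large. To keep (S1), adjust the free value $a(\tau^{-k}p)$, respectively $c(\tau^{-k}D^{-1}p)$. Then apply step 4.

\smallskip

{\it 6. The limit}. Start with $a=c=2$ on $\Lambda\setminus\{0\}$, with $\mu_j=\nu_j=W_{0,0}$ for $j=2,3$, and with
$$\mu_1=W_{0,0}+\tfrac18(W_{1,0}+W_{-1,0}),\qquad\nu_1=W_{0,0}+\tfrac14(W_{1,0}+W_{-1,0}).$$
This system has no resonant triples, so it is exact. Meet the countably many requirements (\ref{req}) one after another. Take the changes so small that the sum of their norms is less than $1/8$, and that each requirement already met remains true in the limit.

The measures converge in norm to positive measures for which all defects vanish. Moreover $\mu_j[0,k]=\nu_j[0,k]$ for all $k$, so $\mu_j$ and $\nu_j$ have the same mass. After normalization the two triples therefore give the same distribution of $(L_1,L_2)$.

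Let $\sigma$ be one of the limit measures, before normalization. Its image in $\ell^1(\mathbb{Z})$ is within $1/8$ of the unit, and so is invertible. Hence (\ref{req}) holds also for $p=0$. For any unitary representation $\pi$, the operators $\hat W_{p,0}(\pi)$, $p\in\Lambda$, are orthogonal projections with sum $1$. By (\ref{req}) all of them annihilate the kernels of $\hat\sigma(\pi)$ and $\hat\sigma(\pi)^*$. So these kernels are trivial.

Finally, the supremum of $|\sigma[p,k]|$ over the cells with $p\ne0$ is unchanged by left and right shifts. Before normalization it equals $1/8$ for $\mu_1$ and $1/4$ for $\nu_1$. Thus $\nu_1$ is not a two-sided shift of $\mu_1$. $\Box$

\bigskip

\centerline{\bf 5. Comments}

\bigskip

The proof of Theorem A in \cite{F} applies finite differences to the ratios $\hat\nu_j/\hat\mu_j$. On a non-Abelian group the factors in (\ref{main}) cannot be regrouped into such ratios. Lemma \ref{l1} uses instead the positivity of the measures and a trace of Hattori--Stallings type. Lemma \ref{l2} first has to show that scalar ratios exist along a central subgroup. Its closing density argument follows \cite{F}, and the examples for the converse in Theorem \ref{th1} are modelled on those given there.

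The last step in the proof of Theorem \ref{th2}, which cancels the Fourier transforms and invokes a duality theorem, is the method of \cite{Ka}. In view of \cite{Ru,Ka} we claim no priority in Theorem \ref{th2} for compact groups, for motions of the plane, or for identically distributed variables. The additional point is the construction of the unitary operator $W$ for three different distributions, when the operators $\hat\mu_j(\lambda)$ may have unbounded inverses.

The group of Theorem \ref{th3} is an extension of one Abelian group by another. Kotlarski's theorem holds on it by Theorem \ref{th2}, while Rao's theorem does not. The example also shows that ``central'' cannot be replaced by ``Abelian normal'' in Lemma \ref{l2}.

We do not know whether Theorem \ref{th1} holds for all compact groups or for all connected solvable Lie groups. Nor do we know whether the assumption of invertibility in $\ell^1(X)$ can be removed in the one case where it is made.

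\end{document}
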